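\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}

\title{\bf Nearly Matching Bounds on the Worst-Case Parallel Cost of PPRB-within-Gibbs Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When new data arrive, Generative Filtering updates a posterior sample of size $S$ by a filtering step, usually PPRB-within-Gibbs, followed by $S$ independent Markov chains. The chains run in parallel, but the filtering step has been regarded as sequential. We determine, up to a factor $O(\log^2 S)$, how far $P\le S^2$ cores can shorten that step in the worst case. We assume that new parameters are drawn exactly from their full conditional, treat the model as a black box, and count rounds of $P$ simultaneous draws or density evaluations. Apart from logarithms, the optimal expected number of rounds is $S/P+S^{2/3}/P^{1/3}$. The speedup is thus nearly linear up to $\sqrt S$ cores, and one core per sample leaves about $S^{1/3}$ rounds. The upper bound comes from a new algorithm that reproduces the law of the whole sequential run, with no smoothness or mixing assumption. The lower bound holds for every algorithm that returns even one approximate posterior draw, on models where the sequential sampler converges within its $S$ iterations.
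\end{abstract}

\section{Introduction}

A Bayesian analysis of streaming data has to finish each update before the next batch arrives, so elapsed time often matters more than total computation. Sequential MCMC \citep[SMCMC,][]{yang} meets this need by moving the $S$ members of a posterior sample independently, on as many as $S$ cores. Filtering methods instead select among the existing members. They include Prior-Proposal-Recursive Bayes \citep[PPRB,][]{hooten} and PPRB-within-Gibbs \citep{taylor2024}, which allows each batch to introduce new parameters and is close to a sampler of \citet{berzuini}.

Generative Filtering \citep{taylor2023} combines the two approaches by using the output of PPRB-within-Gibbs to start the parallel chains. Its authors give conditions under which this saves transition steps relative to SMCMC. They also identify the limit of that advantage. They describe the filter as ``inherently sequential'', and in their state-space experiment SMCMC is faster on average in every setting once 45 cores are available. We ask how much of this bottleneck can be removed.

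Several techniques exist for parallelizing a single chain. An ordinary independence sampler, such as PPRB, allows all likelihoods to be computed in advance \citep{jacob,hooten}. This fails for PPRB-within-Gibbs, where each likelihood involves a parameter drawn at the current state. Prefetching evaluates possible futures of a chain, and its generic speedup is logarithmic in the number of cores $P$ \citep{brockwell}. For the present chain, prefetching gives order $\sqrt P$ (Section~\ref{sec:rounds}). \citet{grazzi} use Picard iteration to obtain nearly linear speedup for random walk Metropolis, on up to order $\sqrt d$ cores, when the target is smooth and $d$-dimensional. \citet{pozza} limit the gains of multiproposal kernels.

In the theory of algorithms, long random walks are assembled from short precomputed ones \citep{dassarma,lacki}. That work has access to the graph, whereas here a possible move is found only by testing proposals. Lower bounds on rounds of oracle calls appear in \citet{karp}, and for sampling with a counting oracle in \citet{anari}. \citet{carolan} prove such bounds for pointer chasing. Our lower bound also uses pointer chasing, but it must allow a constant fraction of all possible pointers to be tested.

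In this paper we show that the worst-case cost of PPRB-within-Gibbs, with exact full-conditional draws and black-box access to the model, is
\[
\frac SP+\frac{S^{2/3}}{P^{1/3}}
\]
expected rounds, up to logarithmic factors, for $1\le P\le S^2$. To our knowledge, neither a guarantee beyond the $\sqrt P$ speedup nor a lower bound with the second term was previously available for this sampler. Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:upper} defines an algorithm that nearly attains it and compares its cost with that of SMCMC. Section~\ref{sec:discussion} discusses the scope of the results. We first fix the sampler and the measure of cost.

\subsection{PPRB-within-Gibbs}

Consider one update in the model
\begin{equation}\label{eq:model}
\theta\sim p(\theta),\qquad y_1\sim p(y_1|\theta),\qquad \phi\sim p(\phi|\theta),\qquad y_2\sim p(y_2|\theta,\phi,y_1).
\end{equation}
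Here $\theta$ and $y_1$ collect the earlier parameters and data, and $\phi$ and $y_2$ are new. An ensemble $\theta_1,\dots,\theta_S$ represents $p(\theta|y_1)$. We regard it as fixed and write $q$ for its empirical distribution. Put
\[
f(\theta,\phi)=p(y_2|\theta,\phi,y_1)\,p(\phi|\theta),
\]
so that the full conditional $p(\phi|\theta,y_1,y_2)$ is proportional to $f(\theta,\phi)$.

\begin{definition}\label{def:pprb}
\textbf{PPRB-within-Gibbs} \citep{taylor2023}. Draw $\theta'_0\sim q$ and $\phi_0\sim p(\phi|\theta'_0)$. For $s=1,\dots,S$:
\begin{enumerate}
\item Draw $z\sim q$. Set $\theta'_s=z$ with probability $\min\{1,f(z,\phi_{s-1})/f(\theta'_{s-1},\phi_{s-1})\}$, and otherwise set $\theta'_s=\theta'_{s-1}$.
\item Draw $\phi_s\sim p(\phi|\theta'_s,y_1,y_2)$.
\end{enumerate}
The output is $(\theta'_s,\phi_s)_{s=1}^S$.
\end{definition}

We assume throughout that this sampler is well defined. It is convenient to group each draw of $\phi$ with the decision that follows it. A \emph{trial} from state $x$ with proposal $z$ draws $\phi$ from the full conditional at $x$, and accepts $z$ with probability $\min\{1,f(z,\phi)/f(x,\phi)\}$. Its record consists of $z$, $\phi$ and the decision. Its \emph{seed} is the independent randomness behind the draw and the decision. Once $\theta'_1$ is known, the output is determined by $S$ successive trials with independent proposals from $q$.

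\subsection{Parallel Rounds}\label{sec:rounds}

A \emph{call} to the model is a draw from $p(\phi|\theta)$, a draw from $p(\phi|\theta,y_1,y_2)$, or an evaluation of the two factors of $f(\theta,\phi)$. The arguments may be any points of the parameter space. An algorithm on $P$ cores proceeds in \emph{rounds}. In each round it makes at most $P$ calls, chosen using the results of earlier rounds and its own random numbers. Other computation is not counted, and the ensemble and $p(\theta|y_1)$ are known. A trial takes three calls, so a batch of $w$ trials with given states and proposals takes at most $3\lceil w/P\rceil$ rounds.

Prefetching supplies a baseline. Draw the next $g$ proposals in advance. Before the $j$th trial, the state is either the current one or one of the first $j-1$ proposals. A batch of $g(g+1)/2$ trials therefore covers every possibility, and the run takes $O(1+S/\sqrt P)$ rounds.

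We write $\log$ for the natural logarithm and measure distance between distributions by total variation, $\sup_A|\mu(A)-\nu(A)|$.

\section{The Filtering Bottleneck}\label{sec:lower}

Two things can slow a parallel filter. If few proposals are acceptable, then many calls are needed to find the next state. If each accepted state changes which proposals are acceptable, then these searches depend on one another.

Suppose that $\theta$ takes $K$ values, that each value accepts only one other, and that the posterior mode lies $L$ moves away. The sequential sampler needs about $KL$ iterations, so we take $KL\approx S$. A parallel algorithm can follow the moves in about $L$ rounds, or test all pairs in about $K^2/P$ rounds. These costs agree when $L\approx S^{2/3}/P^{1/3}$. The next theorem shows that, for suitable models, no algorithm does substantially better.

\begin{theorem}\label{thm:lower}
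There are constants $c>0$ and $S_0$ with the following property. For all $S\ge S_0$ and $1\le P\le S^2$, there is a finite family of models of the form (\ref{eq:model}), with a common ensemble and differing only in the likelihood of $y_2$, such that:
\begin{enumerate}
\item (Positivity) In every model, $f(\theta,\phi)>0$ for all $\theta$ and $\phi$.
\item (Sequential convergence) In every model and from every initial state, the law of $(\theta'_S,\phi_S)$ is within $0.01$ of $p(\theta,\phi|y_1,y_2)$.
\item (Parallel cost) Suppose that an algorithm on $P$ cores returns, in every model of the family, a value whose law is within $1/4$ of $p(\theta|y_1,y_2)$. Then in some model its expected number of rounds is at least
\[
c\left(\frac SP+\frac{S^{2/3}}{P^{1/3}\log^{2/3}S}\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
The algorithm in part 3 need not resemble PPRB-within-Gibbs. The bound also covers a complete Generative Filtering or SMCMC update, provided that its kernels reach the new data only through calls. It relies on the marginal likelihood $\int f(\theta,\phi)\,d\phi$ being unavailable. With that integral, one could reweight the ensemble directly.
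\end{remark}

\section{Swap Filtering}\label{sec:upper}

The baseline spends about $g^2$ trials to advance $g$ iterations, and then discards its table of results. We would like to use one table many times. The difficulty is that the path just taken carries information about the table, so a second use would produce a dependent path.

We remove this dependence by a swap. For each state on the path, run a separate rejection sampler with new proposals. These runs can proceed in parallel, because the table has already supplied their starting states. Then interchange the accepted trial of each run with the corresponding accepted trial in the table. The output keeps the table's accepted values and the new waiting times, while the table keeps its own waiting times and receives the new accepted values. The table is then independent of the output. The fact behind this, that a waiting time is independent of the value finally accepted, is familiar from the jump chain representation of Metropolis--Hastings \citep{douc}.

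Changing one entry could invalidate many stored results. We limit this by storing proposals in levels, with level $k$ consulted only after about $2^k$ consecutive rejections. An entry that is expensive to change is then changed only after a long wait.

Fix an integer $1\le b\le S$ and let $\kappa=\lfloor\log_2b\rfloor+1$. A \emph{scan} from $x$ is a sequence of trials from $x$, stopped at the first acceptance or after $b$ trials. It \emph{succeeds} if its last trial is accepted, so a failed scan has length $b$. Let $\Lambda_x$ be the law of a scan with independent seeds and independent proposals from $q$.

The table, which we call the \emph{board}, has a cell $(\tau,k)$ for each position $\tau\ge1$ and level $0\le k<\kappa$. Each cell holds a value of $\theta$. A scan starting at position $\tau\ge0$ takes its $m$th proposal from the cell
\begin{equation}\label{eq:window}
w(\tau,m)=(\tau+m,\lfloor\log_2m\rfloor),\qquad 1\le m\le b.
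\end{equation}
Each cell at position $\tau$ has $b$ \emph{links}. Its $m$th link is the trial from its own value, with the value in $w(\tau,m)$ as proposal, and has its own seed. The board is \emph{fresh} if all values and seeds are independent, with the values distributed as $q$ and the seeds distributed as new seeds.

\begin{definition}\label{def:swap}
\textbf{Swap Filtering.} Compute $\theta'_1$ as in Definition~\ref{def:pprb}, take an independent fresh board, and perform $\lceil S/b\rceil$ passes. A \emph{pass} starts from the current state $x_0$ at position $\tau_0=0$, and repeats the following for $i=1,2,\dots$.
\begin{enumerate}
\item (Board scan) Make a scan $B_i$ from $x_{i-1}$, starting at position $\tau_{i-1}$. If step $i-1$ made a swap, use the links of the cell in which $x_{i-1}$ was found. Otherwise, and when $i=1$, use new seeds. Let $J_i$ be the length of $B_i$, and set $\tau_i=\tau_{i-1}+J_i$.
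\item (Private scan) Make a scan $R_i$ from $x_{i-1}$ with new proposals and new seeds. Let $J'_i$ be its length.
\item (Swap) If both scans succeed, interchange the records of their last trials. Otherwise leave both unchanged. Call the results $\widetilde B_i$ and $\widetilde R_i$.
\item (Output) Append $\widetilde R_i$ to the output, and let $x_i$ be the state at its end.
\end{enumerate}
The pass ends after the first step $\ell$ for which $J'_1+\dots+J'_\ell\ge b$. Then, for each step $i$ that made a swap, the cell accepted in $B_i$ is overwritten with the value accepted in $R_i$. Every link into or out of an overwritten cell receives a new seed. After the last pass, return the sequence $(\theta'_s,\phi_s)_{s=1}^S$ determined by the first $S$ output trials.
\end{definition}

Appendix~\ref{app:schedule} specifies how these operations are arranged into rounds. Cells and links are generated only when needed. No seed is used for more than one evaluation, so the algorithm needs no control over the randomness inside a call.

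\subsection{Exactness}

\begin{theorem}\label{thm:exact}
For every model, ensemble and $1\le b\le S$, the output of Swap Filtering has the same joint law as the output of Definition~\ref{def:pprb}.
\end{theorem}

\begin{proof}
Appendix~\ref{app:upper}.
\end{proof}

Swap Filtering can therefore replace Definition~\ref{def:pprb} inside Generative Filtering without changing the law of any ensemble at any time. In particular, it leaves the error due to a finite ensemble as it was.

\subsection{The Required Number of Rounds}

\begin{theorem}\label{thm:upper}
Let $S\ge3$. For every model and ensemble, Swap Filtering on $P$ cores, scheduled as in Appendix~\ref{app:schedule}, takes
\begin{equation}\label{eq:general}
O\left(\frac{S\log S}{b}+\frac{S\log S+b^2\log^2S}{P}\right)
\end{equation}
expected rounds. For $1\le P\le S^2$ and $b=\lceil(SP/\log S)^{1/3}\rceil$, this is
\begin{equation}\label{eq:upper}
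O\left(\frac{S\log S}{P}+\frac{S^{2/3}\log^{4/3}S}{P^{1/3}}\right).
\end{equation}
The implied constants are absolute.
\end{theorem}

\begin{proof}
Appendix~\ref{app:upper}.
\end{proof}

The terms of Eq.~(\ref{eq:general}) have separate sources. There are about $S/b$ passes, each with $O(\log S)$ batches on average. Private scans and repairs to the board take $O(S\log S)$ calls in all. The initial board takes $O(b^2\log^2S)$ calls, and this cost is paid once. The choice of $b$ requires no knowledge of the model or its acceptance rates.

\subsection{Comparison of Bounds}

\begin{corollary}\label{cor:match}
Let $S\ge S_0$ and $1\le P\le S^2$. Consider algorithms on $P$ cores whose output law is within $1/5$ of that of Definition~\ref{def:pprb}, for every model and ensemble. Among them, Swap Filtering minimizes the worst-case expected number of rounds up to a factor $O(\log^2S)$.
\end{corollary}

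\begin{proof}
On the family of Theorem~\ref{thm:lower}, the last value of $\theta$ returned by such an algorithm has law within $0.21$ of the posterior. Compare part 3 of that theorem with Eq.~(\ref{eq:upper}).
\end{proof}

SMCMC starts its chains with a jumping kernel in place of a filter. If that kernel makes one full-conditional draw per sample, it takes $\lceil S/P\rceil$ rounds. Table~\ref{tab:rounds} compares the costs. For $P\le\sqrt{S/\log S}$, Eq.~(\ref{eq:upper}) is within a factor $O(\log S)$ of the jumping kernel, so the bottleneck nearly disappears. For $P=S^\gamma$ with fixed $1/2<\gamma<2$, every implementation of the filter is polynomially slower than the jumping kernel on some model.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & $P=S^{1/2}$ & $P=S$ & $P=S^{3/2}$\\
\hline
Sequential PPRB-within-Gibbs & $S$ & $S$ & $S$\\
Prefetching (Section~\ref{sec:rounds}) & $S^{3/4}$ & $S^{1/2}$ & $S^{1/4}$\\
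Swap Filtering (Theorem~\ref{thm:upper}) & $S^{1/2}$ & $S^{1/3}$ & $S^{1/6}$\\
Lower bound (Theorem~\ref{thm:lower}) & $S^{1/2}$ & $S^{1/3}$ & $S^{1/6}$\\
SMCMC jumping kernel (no filtering) & $S^{1/2}$ & $1$ & $1$\\
\hline
\end{tabular}
\caption{Worst-case expected rounds, omitting constants and logarithmic factors.}\label{tab:rounds}
\end{table}

\section{Discussion}\label{sec:discussion}

We have shown that, measured in rounds of model calls, the filtering step of Generative Filtering admits nearly linear speedup on up to about $\sqrt S$ cores. Beyond that point the best worst-case speedup grows as the cube root of $P$, apart from logarithms. Closing the remaining factor of $\log^2S$ is open.

The proofs of Theorems~\ref{thm:exact} and~\ref{thm:upper} use little about the sampler. They need independent, identically distributed proposals, and a decision that is a randomized function of the state and the proposal, computed in a bounded number of calls. They therefore apply to other chains of this form, such as the exchange algorithm of \citet{murray} with an independence proposal. They do not cover the variant of PPRB-within-Gibbs that updates $\phi$ by a Metropolis step, which \citet{taylor2023} use for their sea lion data. In that variant, the old value of $\phi$ influences later trials even after a proposal has been accepted.

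Our cost measure suits models in which calls dominate the running time, since it omits communication and bookkeeping. The results are asymptotic, and we report no timings. At $S=1000$, the constants and logarithms may well favor plain prefetching. Finally, the models in Theorem~\ref{thm:lower} are constructed to be hard, and a particular model with known structure may allow a much faster filter.

\begin{thebibliography}{}

\bibitem[Anari et~al.(2024)]{anari}
Anari, N., R. Gao, and A. Rubinstein (2024). Parallel sampling via counting. In \emph{Proceedings of the 56th ACM Symposium on Theory of Computing}.

\bibitem[Berzuini et~al.(1997)]{berzuini}
Berzuini, C., N.~G. Best, W.~R. Gilks, and C. Larizza (1997). Dynamic conditional independence models and Markov chain Monte Carlo methods. \emph{Journal of the American Statistical Association} 92(440), 1403--1412.

\bibitem[Brockwell(2006)]{brockwell}
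Brockwell, A.~E. (2006). Parallel Markov chain Monte Carlo simulation by pre-fetching. \emph{Journal of Computational and Graphical Statistics} 15, 246--261.

\bibitem[Carolan et~al.(2024)]{carolan}
Carolan, J., A.~S. Gilani, and M. Vempati (2024). Quantum advantage and lower bounds in parallel query complexity. arXiv:2410.02665.

\bibitem[Das~Sarma et~al.(2013)]{dassarma}
Das~Sarma, A., D. Nanongkai, G. Pandurangan, and P. Tetali (2013). Distributed random walks. \emph{Journal of the ACM} 60(1).

\bibitem[Douc and Robert(2011)]{douc}
Douc, R. and C.~P. Robert (2011). A vanilla Rao--Blackwellization of Metropolis--Hastings algorithms. \emph{The Annals of Statistics} 39(1), 261--277.

\bibitem[Grazzi and Zanella(2025)]{grazzi}
Grazzi, S. and G. Zanella (2025). Parallel computations for Metropolis Markov chains with Picard maps. arXiv:2506.09762.

\bibitem[Hooten et~al.(2021)]{hooten}
Hooten, M.~B., D.~S. Johnson, and B.~M. Brost (2021). Making recursive Bayesian inference accessible. \emph{The American Statistician} 75(2), 185--194.

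\bibitem[Jacob et~al.(2011)]{jacob}
Jacob, P., C.~P. Robert, and M.~H. Smith (2011). Using parallel computation to improve independent Metropolis--Hastings based estimation. \emph{Journal of Computational and Graphical Statistics} 20(3), 616--635.

\bibitem[Karp et~al.(1988)]{karp}
Karp, R.~M., E. Upfal, and A. Wigderson (1988). The complexity of parallel search. \emph{Journal of Computer and System Sciences} 36(2), 225--253.

\bibitem[{\L}acki et~al.(2019)]{lacki}
{\L}acki, J., S. Mitrovi\'c, K. Onak, and P. Sankowski (2019). Walking randomly, massively, and efficiently. arXiv:1907.05391.

\bibitem[McKay(1981)]{mckay}
McKay, B.~D. (1981). Subgraphs of random graphs with specified degrees. \emph{Congressus Numerantium} 33, 213--223.

\bibitem[Murray et~al.(2006)]{murray}
Murray, I., Z. Ghahramani, and D.~J.~C. MacKay (2006). MCMC for doubly-intractable distributions. In \emph{Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence}.

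\bibitem[Pozza and Zanella(2024)]{pozza}
Pozza, F. and G. Zanella (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

\bibitem[Taylor et~al.(2023)]{taylor2023}
Taylor, I., A. Kaplan, and B. Betancourt (2023). Generative Filtering for recursive Bayesian inference with streaming data. arXiv:2309.14271.

\bibitem[Taylor et~al.(2024)]{taylor2024}
Taylor, I., A. Kaplan, and B. Betancourt (2024). Fast Bayesian record linkage for streaming data contexts. \emph{Journal of Computational and Graphical Statistics} 33(3), 833--844.

\bibitem[Yang and Dunson(2013)]{yang}
Yang, Y. and D.~B. Dunson (2013). Sequential Markov chain Monte Carlo. arXiv:1308.3861.

\end{thebibliography}

\appendix

\section{Algorithm Specifications}\label{app:schedule}

The record of an evaluated link is stored, across passes, until its seed is replaced. A collection of scans is completed \emph{by doubling} in $\kappa$ batches. Batch $k=0,\dots,\kappa-1$ considers each scan with no acceptance among its first $2^k-1$ trials. It runs those trials numbered $2^k,\dots,\min\{b,2^{k+1}-1\}$ whose records are not stored. For a scan of length $J$, every trial that is run has number less than $2J$.

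We divide each pass into \emph{legs}. A leg that begins after step $i$ ends with the first step that reaches a position of at least $\tau_i+b$, or with the end of the pass if that comes sooner. It is computed as follows.
\begin{enumerate}
\item By doubling, complete the scan formed by the links of every cell at positions $\tau_i,\dots,\tau_i+b-1$. In the same batches, complete $B_{i+1}$ if it uses new seeds.
\item Starting with $B_{i+1}$, follow accepted proposals from cell to cell until the scans followed have total length at least $b$. This takes no calls. Let $z_0=x_i,z_1,\dots,z_{g-1}$ be the starting states of these $g$ scans.
\item By doubling, complete independent private scans from $z_0,\dots,z_{g-1}$.
\item Use these scans to carry out steps $i+1,\dots,i+g$ of Definition~\ref{def:swap}. If the pass ends sooner, discard the unused private scans.
\end{enumerate}

This schedule computes the process in Definition~\ref{def:swap}. Indeed, a failed scan has length $b$. Hence the first $g-1$ board scans succeed, and a failed private scan ends the pass. If $1\le j<g$ and the pass continues beyond step $i+j$, then that step made a swap and $x_{i+j}=z_j$.

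\section{Theorems and Proofs}

\subsection{The Lower Bound}\label{app:lower}

We first encode a rooted tree in a model, so that posterior sampling requires finding the root. We then construct trees whose roots are hard to find. Let $V=\{0,\dots,K-1\}$ with $K\ge2$. A \emph{question} $(u,v)$ about a rooted tree on $V$ asks whether $v$ is the parent of $u$.

\begin{lemma}\label{lem:reduction}
Let $P\le S^2$, and let $\mathcal T$ be a nonempty set of rooted trees on $V$, each of height at most $S/(500K)$. There is a finite family of models, with a common ensemble and differing only in the likelihood of $y_2$, that satisfies parts 1 and 2 of Theorem~\ref{thm:lower} and has the following property. Suppose that an algorithm meets the accuracy requirement of part 3 with at most $\bar r\le S/8$ expected rounds in every model. Then some randomized strategy names the root of each tree in $\mathcal T$ with probability at least $0.6$, using at most $\lfloor8\bar r\rfloor$ rounds of at most $P$ questions.
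\end{lemma}

\begin{proof}
\emph{The models.} Let $M$ be an integer, sufficiently large in terms of $S$, and let $\Phi$ be a set of $\sum_{j=1}^{K+1}M^j$ points. Give $\theta$ and $\phi$ independent uniform priors on $V$ and $\Phi$, let $y_1$ be uninformative, and take the ensemble $\theta_s=s\bmod K$. Since $K\le S$, we have $q(v)\ge1/(2K)$ for every $v$.

For each tree, fix a bijection $\rho:V\to\{1,\dots,K\}$ that ranks every parent above its children. Partition $\Phi$ into blocks $\Phi_u$ of size $M^{\rho(u)}$, for $u\in V$, and one block $\Phi_\varnothing$ of size $M^{K+1}$. Let $y_2$ be binary with observed value $1$, and put
\begin{equation}\label{eq:hard}
p(y_2=1|\theta=v,\phi,y_1)=
\begin{cases}
1&\text{if $\phi\in\Phi_u$, where $u=v$ or $u$ is a child of $v$},\\
M^{-K-2}&\text{otherwise.}
\end{cases}
\end{equation}
The family has one model for each tree and each such partition. Positivity is immediate.

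\emph{Convergence.} The sum of Eq.~(\ref{eq:hard}) over $\phi$ is $M^{\rho(v)}(1+O(1/M))$. Thus the posterior gives the root probability $1-O(1/M)$, and the full conditional at $v$ gives $\Phi_v$ probability $1-O(1/M)$. Except with probability $O(1/M)$, a trial from $u$ accepts exactly when its proposal is $u$ or the parent of $u$.

A walk that always follows this rule reaches the root in expected time at most $2K\cdot S/(500K)=S/250$, and stays there. By Markov's inequality, whatever $\theta'_1$ is, the probability that $\theta'_S$ differs from the root is at most $0.005+O(S/M)$. Given $\theta'_S$, the value $\phi_S$ has the correct conditional law. Part 2 follows for large $M$.

\emph{The strategy.} Simulate the algorithm for at most $\lfloor8\bar r\rfloor$ rounds, hence at most $S^3$ calls. Name its output, or an arbitrary vertex if there is none. To answer the calls, attach a tag in $V\cup\{\varnothing\}$ to each point of $\Phi$ when it is first seen.
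\begin{itemize}
\item A full-conditional draw at $u$ returns a uniform unseen point, tagged $u$.
\item A prior draw returns a uniform unseen point, tagged $\varnothing$.
\item An evaluation at an unseen point tags it $\varnothing$. Every evaluation returns $1/|\Phi|$ and the value of Eq.~(\ref{eq:hard}), with the tag taken to be the block.
\end{itemize}
Within a round, process evaluations before draws. Each call then needs at most one question, and these questions are determined at the start of the round.

Fix a tree, and compare this simulation with a real run in which the partition is uniformly random. Condition on the history of the real run and on the blocks of the points seen so far. The partition remains uniform subject to these memberships, because the normalizing constants of the full conditionals do not depend on it. Consequently, with probability $1-O(S^3/M)$, a newly named point lies in $\Phi_\varnothing$. With the same probability, a draw is an unseen point of the block prescribed above, and it is then uniform among unseen points by symmetry. The two runs can therefore be coupled to agree except with probability $O(S^6/M)$.

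The real run returns the root with probability at least $3/4-O(1/M)$, and it exceeds $8\bar r$ rounds with probability at most $1/8$. The strategy succeeds with probability at least $5/8-O(S^6/M)\ge0.6$.
\end{proof}

The next lemma is an instance of the switching method \citep[see][]{mckay}. We view a cyclic permutation as a directed cycle through all the points.

\begin{lemma}\label{lem:switch}
On $N\ge30$ points, forbid a set of arcs with at most $N/30$ leaving each point and at most $N/30$ entering each point. Suppose that some cyclic permutation avoids them. A uniformly chosen such permutation contains any given arc $(u,v)$ with probability at most $3/N$.
\end{lemma}

\begin{proof}
Write an admissible cycle containing $(u,v)$ as $v=w_1,\dots,w_N=u$. For $1\le i<j\le N-1$, interchange the blocks $w_1,\dots,w_i$ and $w_{i+1},\dots,w_j$. The new arcs are $(u,w_{i+1})$, $(w_j,v)$ and $(w_i,w_{j+1})$. Each is forbidden for at most $N^2/30$ pairs $(i,j)$. Hence at least $\binom{N-1}{2}-N^2/10\ge N^2/3$ pairs give an admissible cycle.

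The new cycle and $i$ determine $j$ and the old cycle. One block consists of the $i$ points starting at $v$, and the other consists of the points strictly between $u$ and $v$. So each admissible cycle is obtained at most $N$ times, and double counting gives the result.
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $K\ge100$ and $1\le L\le K/4$. Let $\sigma$ be a uniform cyclic permutation of $V$, and put $v_j=\sigma^j(0)$. A strategy asks questions $(u,v)$, now meaning ``is $\sigma(u)=v$?'', in $r\le L/100$ rounds, with at most $10^{-4}K^2$ questions in all. Then it asks $(v_L,v_{L+1})$ with probability less than $1/2$.
\end{lemma}

\begin{proof}
Put $\delta=1/100$. By averaging, we may assume that the strategy is deterministic. Answer its questions one at a time. Call a vertex a \emph{heavy tail} once it has been the first entry of at least $\delta K$ questions, and at that moment reveal the arc of $\sigma$ leaving it. Define \emph{heavy heads} by second entries, and reveal the arcs entering them. There are at most $\delta K$ vertices of each kind. An arc of $\sigma$ is \emph{known} if it has been asked about or revealed.

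\emph{Step 1: an unknown arc is hard to guess.} Condition on the information so far, and possibly on some further arcs of $\sigma$. Then $\sigma$ is uniform among cycles that contain the given arcs and avoid the refuted pairs. Suppose that at most $K/2$ arcs are given, and contract each path they form to a point. This leaves $N\ge K/2$ points. The last vertex of a path is not a heavy tail and its first vertex is not a heavy head, so fewer than $\delta K\le N/30$ forbidden arcs leave or enter each point. By Lemma~\ref{lem:switch},
\begin{equation}\label{eq:spread}
\text{each pair not already given is an arc with conditional probability at most } 6/K.
\end{equation}

\emph{Step 2: few arcs become known.} Call a question a \emph{hit} if it finds an arc that was not yet known. Let $E_t$ be the event that there are at most $\delta K$ hits in the first $t$ rounds. While the number of hits is at most $\delta K$, at most $3\delta K$ arcs are known, and Eq.~(\ref{eq:spread}) applies. The number of hits, stopped when it first exceeds $\delta K$, therefore has mean at most $6\delta^2K$. Hence
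\begin{equation}\label{eq:hits}
\Pr(E_r^c)\le6\delta.
\end{equation}

\emph{Step 3: the known path from $0$ grows slowly.} Say that the arc $(v_j,v_{j+1})$ has index $j$. Let $F_t$ be the largest $j\le L$ such that all arcs of index less than $j$ are known after round $t$, so that $F_0=0$. Condition on the information after round $t-1$, and suppose that $E_{t-1}$ holds and $F_{t-1}<L$. The questions of round $t$ are now fixed. So is the set $\mathcal Q$ of pairs that, by the end of round $t$, have been asked or have a heavy tail or a heavy head. An arc is known after round $t$ exactly when it belongs to $\mathcal Q$.

The arcs known after round $t-1$ divide $V$ into paths, which we call fragments; a single vertex may be a fragment. Let $e_1,e_2,\dots$ be the remaining arcs, in order of index. Let $n_i$ be the number of vertices in the fragment that $e_i$ enters. Then $e_1$ has index $F_{t-1}$, and the index of $e_{i+1}$ exceeds that of $e_i$ by $n_i$. Since $3\delta K+L\le K/2$, the arcs $e_1,\dots,e_{L+1}$ exist, and Eq.~(\ref{eq:spread}) holds given any initial segment of $e_1,\dots,e_L$. The fragment sizes sum to $K$, so for $i\le L$,
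\[
\E(n_i\mid e_1,\dots,e_{i-1})\le6.
\]

The tail of $e_{i+1}$ determines the head of $e_i$. Given $e_1,\dots,e_{i-1}$, that tail is therefore heavy by the end of round $t$ with probability at most $6\delta$. If it is not heavy, at most $2\delta K$ choices of head put $e_{i+1}$ in $\mathcal Q$. Thus
\[
\Pr(e_{i+1}\in\mathcal Q\mid e_1,\dots,e_{i-1})\le6\delta+12\delta\le1/2.
\]
Because $F_t-F_{t-1}\le\sum_{i=1}^Ln_i\,\ind(e_1,\dots,e_{i-1}\in\mathcal Q)$, the conditional mean of this increment is at most
\[
6\sum_{i\ge1}2^{-\lfloor(i-1)/2\rfloor}=24.
\]
The increment is zero if $F_{t-1}=L$. Summing over rounds gives $\E\{F_r\ind(E_r)\}\le24r$, and so
\begin{equation}\label{eq:front}
\Pr(E_r,\ F_r=L)\le24r/L.
\end{equation}

\emph{Step 4: the other known arcs are unlikely to include the target.} Condition on the final information, with $E_r$ and $F_r<L$. Define fragments, $e_i$ and $n_i$ from the arcs now known. The arc of index $L$ is known only if, for some $i\le L$ and $d\ge1$, the arc $e_i$ has index $L-d$ and enters a fragment with at least $d$ arcs. Let $N_d$ be the number of such fragments. Then $\sum_dN_d$ is the number of known arcs, which is at most $3\delta K$. The index of $e_i$ is determined by $e_1,\dots,e_{i-1}$, and each index occurs for at most one $i$. By Eq.~(\ref{eq:spread}), the conditional probability that the arc of index $L$ is known is at most
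\[
\sum_{d\ge1}\sum_{i=1}^L\Pr(e_i\text{ has index }L-d)\,\frac{6N_d}{K}\le\frac6K\sum_{d\ge1}N_d\le18\delta.
\]
With Eqs.~(\ref{eq:hits}) and~(\ref{eq:front}), the total probability is at most $24\delta+24r/L\le0.48$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\Gamma=(S/\log S)^{2/3}P^{-1/3}$. We apply Lemma~\ref{lem:reduction} to one of two sets of trees. Let $\bar r$ be the largest expected number of rounds over the resulting family. Since $S/P+\Gamma\le2S$, we may assume that $\bar r\le S/8$. Put $r=\lfloor8\bar r\rfloor$.

\emph{Case 1: $\Gamma\le200\max\{1,S/P\}$.} Take $K=\lfloor S/500\rfloor$, and let $\mathcal T$ consist of the $K$ trees of height one. A question $(u,v)$ is answered no unless $v$ is the root. A deterministic strategy can therefore succeed only if the root is one of the at most $rP+1$ vertices that it tests as a parent, or names, when every answer is no. Averaging over the root and the strategy's randomness gives $(rP+1)/K\ge0.6$. For large $S$ this implies $r\ge K/(2P)$, and also $r\ge1$ because $r$ is an integer. The bound follows in this case.

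\emph{Case 2: $\Gamma>200\max\{1,S/P\}$.} Here $\Gamma^3=S^2/(P\log^2S)<S\Gamma/\log^2S$, so $\Gamma<\sqrt S/\log S$. With $C=500\cdot402$, set
\[
L=\lfloor\Gamma\rfloor,\qquad K=\left\lfloor\frac{S}{CL\log S}\right\rfloor,\qquad G=\lceil400L\log S\rceil.
\]
Then $L\ge200$, and $K/L\to\infty$ as $S\to\infty$, uniformly over this case. For large $S$ we also have $K^2/P\ge\Gamma/(4C^2)$.

Fix a set $A\subset V\setminus\{0\}$ of size $\lfloor(K-1)/(100L)\rfloor$, which is at least $K/(200L)$ for large $S$. With the notation of Lemma~\ref{lem:cycle}, call $\sigma$ \emph{good} if $v_1,\dots,v_L$ avoid $A$ and every $G$ consecutive terms of $v_1,\dots,v_{K-1}$ meet $A$. The first condition fails with probability at most $0.01$. The second fails with probability at most $K\exp\{-G/(200L)\}\le1/S$. So $\sigma$ is good with probability at least $0.98$.

For good $\sigma$, define a tree with root $v_L$. The parent of each $u\in A$ is $0$, and the parent of every other $u\ne v_L$ is $\sigma(u)$. Every $v_j$ with $j>L$ reaches $0$ in at most $G$ moves, and the path from $0$ to the root is $v_0,\dots,v_L$. This is therefore a tree of height at most $L+G\le402L\log S\le S/(500K)$. Let $\mathcal T$ be the set of these trees.

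Convert the strategy of Lemma~\ref{lem:reduction} into one for Lemma~\ref{lem:cycle}. If $u\in A$, answer its question $(u,v)$ by whether $v=0$. Otherwise ask whether $\sigma(u)=v$. When it names a vertex, use one more round to ask about all pairs leaving that vertex. For good $\sigma$, the answers agree with the tree unless $(v_L,v_{L+1})$ is asked. That pair is also asked if the root is named correctly. It is thus asked with probability at least $0.98\cdot0.6>1/2$, and Lemma~\ref{lem:cycle} gives
\[
r+1>L/100\qquad\text{or}\qquad rP+K>10^{-4}K^2.
\]
For large $S$, it follows that $r\ge\min\{L/200,\ K^2/(2\cdot10^4P)\}$. This is at least a constant multiple of $\Gamma$. Since $\Gamma>S/P$, the proof is complete.
\end{proof}

\subsection{Swap Filtering}\label{app:upper}

All conditioning below refers to the process in Definition~\ref{def:swap}. The schedule inspects further variables, but it does not change that process.

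\begin{lemma}\label{lem:pass}
Start a pass from a fixed state $x_0$ and a fresh board. Let $\mathcal F_i$ be the $\sigma$-field generated by $(B_j,R_j)_{j\le i}$.
\begin{enumerate}
\item Given $\mathcal F_{i-1}$, on the event $\{\ell\ge i\}$, both $(B_i,R_i)$ and $(\widetilde B_i,\widetilde R_i)$ have law $\Lambda_{x_{i-1}}\otimes\Lambda_{x_{i-1}}$.
\item The board at the end of the pass is fresh and independent of the output $(\widetilde R_1,\dots,\widetilde R_\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The scans $B_1,\dots,B_{i-1}$ read values only at positions up to $\tau_{i-1}$, and read board seeds only from cells at positions below $\tau_{i-1}$. The proposals and seeds of $B_i$ have therefore not been read. Independent variables that an adaptive procedure has not yet read keep their joint law, given everything it has read. This proves part 1 for $(B_i,R_i)$.

Given that a scan from $x$ succeeds, its last trial is independent of the list of preceding trials, including the length of that list. The law of the last trial is that of one trial from $x$ conditioned on acceptance. Interchanging the last trials of two independent successful scans thus preserves their joint law. Since the swap also preserves the event that both succeed, it preserves $\Lambda_x\otimes\Lambda_x$. This proves part 1.

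The states $x_i$ and the stopping step $\ell$ are determined by the scans $\widetilde R_i$ alone. By part 1, the law of the stopped sequence of swapped pairs factors as
\[
\prod_{i=1}^{\ell}\Lambda_{x_{i-1}}(d\widetilde R_i)\ \prod_{i=1}^{\ell}\Lambda_{x_{i-1}}(d\widetilde B_i).
\]
Given the output, the scans $\widetilde B_1,\dots,\widetilde B_\ell$ are therefore independent, with laws $\Lambda_{x_0},\dots,\Lambda_{x_{\ell-1}}$. After overwriting, the cell $w(\tau_{i-1},m)$ holds the $m$th proposal of $\widetilde B_i$, for $m\le J_i$. All other values are unread. Given all the scans, they are independent with law $q$.

Now regard $\ell$ and $x_0,\dots,x_{\ell-1}$ as constants. Take a separate array of independent values with law $q$, and scan it from these states in turn, using Eq.~(\ref{eq:window}) and new seeds. Start at position $0$, and start each later scan where the previous one ended. The scans and the unread values have exactly the joint law just described, and they determine the array in the same way. Hence, given the output, the values on the new board are independent with law $q$.

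Finally, the only board seeds read in the pass belong to links out of cells involved in swaps. All of these seeds are replaced. The seeds on the new board are thus unread or new, and so are independent of each other, of the values and of the output. This proves part 2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By induction and Lemma~\ref{lem:pass}(2), each pass begins with a board that is fresh and independent of $\theta'_1$ and all earlier output. By Lemma~\ref{lem:pass}(1), each output scan has conditional law $\Lambda_x$ given the earlier output, where $x$ is the current state. The trials of the sequential sampler have the same description when they are cut into successive scans. Each pass outputs at least $b$ trials, so at least $S$ are produced, and the first $S$ have the required joint law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $n=\lceil S/b\rceil$ be the number of passes, so that $nb\le2S$. Let $h(x)\le b$ be the mean length of a scan with law $\Lambda_x$. We bound expectations within a pass given only the earlier output, so that Lemma~\ref{lem:pass} applies, and then add these bounds.

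\emph{Distance covered in a pass.} The step $\ell\le b$ is a stopping time, and $\sum_{i\le\ell}J'_i<2b$. Both $J_i$ and $J'_i$ have conditional mean $h(x_{i-1})$, so optional stopping gives
\begin{equation}\label{eq:wald}
\E\tau_\ell=\E\sum_{i=1}^\ell h(x_{i-1})=\E\sum_{i=1}^\ell J'_i\le2b.
\end{equation}
If $Z$ and $Z'$ are independent, take values in $[0,1]$ and have common mean $\mu$, convexity gives
\[
\E e^{Z/4-Z'}\le\{1+(e^{1/4}-1)\mu\}\{1-(1-e^{-1})\mu\}\le1.
\]
Hence $\exp\{\sum_{j\le i}(J_j/4-J'_j)/b\}$, stopped at $\ell$, is a supermartingale, and $\E e^{\tau_\ell/(4b)}\le e^2$. Let $\tau^\ast$ be the largest final position over all passes. Then $\E e^{\tau^\ast/(4b)}\le ne^2$, and Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\tau^\ast\le4b(2+\log S).
\end{equation}

\emph{Batches.} Every leg of a pass except the last advances the position by at least $b$. By Eq.~(\ref{eq:wald}), a pass has at most three legs on average. A leg takes at most $2\kappa$ batches, so the expected total number of batches is at most $6\kappa n$.

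\emph{Trials other than links.} Consider a leg that begins after step $i$, which is a stopping time. Given $\mathcal F_i$, the scans followed in item 2 of the schedule use unread proposals and seeds. Their successive conditional laws are therefore $\Lambda_{z_0},\Lambda_{z_1},\dots$. Their total length is less than $2b$, so optional stopping gives $\E\{\sum_{j<g}h(z_j)\mid\mathcal F_i\}\le2b$. The private scans of the leg, including discarded ones, thus take at most $4b$ trials on average under doubling. A board scan with new seeds adds at most $b$. Over all legs, the expected number of these trials is at most $15nb\le30S$.

It remains to count evaluations of links. Divide the history of each cell into \emph{periods}, separated by the times at which it is overwritten. An evaluation is a \emph{repeat} if the same link has already been evaluated during the current period of its source cell. Otherwise it is a \emph{first evaluation}.

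\emph{Repeats.} A repeat occurs only if the target cell of the link has been overwritten since the previous evaluation. A cell overwritten because of step $i$ has level $k=\lfloor\log_2J_i\rfloor$. By Eq.~(\ref{eq:window}), links into it come from at most $2^k$ positions, so there are at most $\kappa2^k\le\kappa J_i$ of them. By Eq.~(\ref{eq:wald}), the expected number of repeats is at most $2\kappa nb\le4\kappa S$.

\emph{First evaluations in initial periods.} Links are evaluated only from cells at positions below $\tau^\ast+b$, and each cell has $b$ links. By Eq.~(\ref{eq:max}), the expected count is at most $\kappa b^2(9+4\log S)$.

\emph{First evaluations in later periods.} Let $a(x)$ be the acceptance probability of a trial from $x$ with proposal drawn from $q$. Put $\bar h(x)=\min\{b,1/a(x)\}$. When $a=a(x)>0$,
\[
h(x)=\frac{1-(1-a)^b}{a}\ge\frac{1-e^{-ab}}{a}\ge\frac{\bar h(x)}2,
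\]
and when $a=0$ we have $h(x)=\bar h(x)=b$. Let $\lambda=1+5\log S$. A scan with law $\Lambda_x$ cannot be longer than $\lambda\bar h(x)$ if $\bar h(x)=b$. Otherwise it is longer with probability at most $(1-a)^{\lfloor\lambda/a\rfloor}\le e^{1-\lambda}=S^{-5}$.

Every overwritten cell has position at most $\tau_\ell\le b^2$. Let $H$ be the event that, at the start of every pass, each cell at a position up to $b^2$ has a link scan of length at most $\lambda\bar h(z)$, where $z$ is its value. The board is fresh at the start of each pass, so
\[
\Pr(H^c)\le n\kappa b^2S^{-5}\le1/S.
\]
There are at most $nb\le2S$ overwrites, and each period has at most $b$ first evaluations. The event $H^c$ therefore contributes at most $2b$ to the expected count.

On $H$, a period that begins by writing the value $z$ has at most $2\lambda\bar h(z)\le4\lambda h(z)$ first evaluations. We bound the sum of these quantities without conditioning on $H$. Let $I_i$ indicate a swap at step $i$, and let $z'_i$ be the value it writes. Given $\mathcal F_{i-1}$ and $I_i=1$, the values $z'_i$ and $x_i$ have the same law, by Lemma~\ref{lem:pass}(1). By Eq.~(\ref{eq:wald}),
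\[
\E\sum_{i=1}^\ell I_i\,h(z'_i)=\E\sum_{i=1}^\ell I_i\,h(x_i)\le\E\sum_{i=1}^\ell h(x_{i-1})+b\le3b.
\]
The expected number of first evaluations in later periods is thus at most $12\lambda nb+2b=O(S\log S)$.

\emph{Rounds.} Adding the four counts, the total number $W$ of trials satisfies
\[
\E W=O(S\log S+b^2\log^2S).
\]
Computing $\theta'_1$ takes at most three rounds, and a batch of $w$ trials takes at most $3(1+w/P)$. The expected number of rounds is at most $3+18\kappa n+3\E W/P$, which proves Eq.~(\ref{eq:general}). For $S\ge3$ and $1\le P\le S^2$, we have $1\le(SP/\log S)^{1/3}\le S$. The stated choice of $b$ is therefore admissible, and substituting it gives Eq.~(\ref{eq:upper}).
\end{proof}

\end{document}
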